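# On the Harm of Modeling Attribute Dependences in Balanced Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxing the independence assumption of the simple Bayesian classifier often fails to improve its accuracy. This article shows that in a basic family of problems the failure is systematic and survives unlimited data. The problems have two symmetric, equiprobable classes, a linear optimal frontier, and attributes that are standard normal in the directions parallel to it. We derive an asymptotic formula for the excess zero-one loss of every augmented network in which each attribute and its parents carry a small share of the squared weight. Two consequences follow under nondegeneracy conditions that noise-free linear concepts satisfy. First, no such network improves on the simple classifier by more than a constant factor. Second, if the weights have distinct magnitudes and the $k$ largest carry a vanishing share, then among networks with at most $k$ parents per attribute, the one of maximum likelihood is asymptotically the *least* accurate. Both results extend, the second up to a factor $\sqrt2$, to balanced linear concepts with random weights on $a$ uniform Boolean attributes, for $k\le a^{1/6}$. There the simple classifier's error is asymptotically $0.425\ldots/a$, while the tree-augmented classifier's is $0.359\ldots\sqrt{(\log a)/a}$.

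**Keywords:** Simple Bayesian classifier, Bayesian network classifiers, zero-one loss, attribute dependences, structure learning

## 1. Introduction

Let an example be a vector $X=(X_1,\dots,X_a)$ of attributes, with class $C\in\{+,-\}$. A *network* $G$ is a directed acyclic graph on the attributes. Write $P_i$ for the set of parents of attribute $i$, and $F_i=P_i\cup\{i\}$ for its *family*. The classifier defined by $G$ chooses the class that maximizes

$$P(C)\prod_{i=1}^a P(x_i\mid x_{P_i},C).\tag{1}$$

The network $G_0$ with no arcs gives the simple, or naive, Bayesian classifier. Trees give tree-augmented classifiers, and disjoint cliques give classifiers with joined attributes. Throughout this article the probabilities or densities in Equation 1 are the true ones, so there is no estimation error.

Domingos and Pazzani (1997) showed that $G_0$ can be optimal under zero-one loss despite strong dependences. They also found experimentally that repairing the largest dependence is an unreliable way to improve it. In one of their domains, joining the two most dependent attributes lowered accuracy, and joining the two least dependent ones raised it. Their theory shows that modeling a dependence may be unnecessary, but does not say what modeling it will do. They also left open when the simple classifier is nearly, but not exactly, optimal.

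This article answers both questions for balanced linear problems with normal or Boolean attributes, as defined in Sections 4 and 6. When families are small, the loss of a network is governed by two statistics of its graph. One measures how unevenly the arcs are spread, and the other grows with every arc. The simple classifier keeps both small whenever no single weight dominates. Maximizing likelihood under a bound on the number of parents concentrates the arcs on a few attributes, which asymptotically maximizes the first statistic. In this setting the best model of the data is essentially the worst classifier available.

Section 2 reviews earlier work, and Section 3 gives a small example. Section 4 derives the loss of a network for numeric attributes. Section 5 identifies the networks that likelihood and dependence measures select, and computes their loss. Section 6 treats Boolean attributes, and Section 7 discusses the limits of the results.

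## 2. The simple Bayesian classifier and its extensions

Kononenko (1991) joined attribute values that a statistical test found to be dependent. Pazzani (1996) joined whole attributes, guided by estimated accuracy. Friedman, Geiger, and Goldszmidt (1997) used the method of Chow and Liu (1968) to find the tree of maximum likelihood, and Sahami (1996) allowed $k$ parents per attribute.

It is well known that a better likelihood need not give a better classifier. Friedman et al. traced this to the difference between joint and conditional likelihood, and Grossman and Domingos (2004) based a learning method on that difference. Rühling Cachay, Boecking, and Dubrawski (2021) observed that modeling plausible dependences can damage weakly supervised classifiers. Garg and Roth (2001) and Ekdahl and Koski (2006) related a classifier's loss to the quality of its approximation to the distribution. Upper bounds of that kind cannot show that a better approximation does harm.

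Other work explains the success of $G_0$ itself. Bickel and Levina (2004) showed that ignoring correlations pays when they are too numerous to estimate. Zhang (2004) argued that dependences are harmless when they are evenly distributed or cancel, and the statistic $V$ below is in the spirit of that idea. Zhang, Ling, and Zhao (2000) studied which linearly separable Boolean concepts $G_0$ learns exactly. That one-attribute statistics recover the weights of a linear model is known for normal attributes (Brillinger, 1983), and approximately for Boolean ones with small weights (Matulef, O'Donnell, Rubinfeld, & Servedio, 2010).

In summary, it was known that the simple classifier can do well and that likelihood can mislead. To our knowledge, the loss had not been determined as a function of the network, nor had likelihood been shown to select the worst network across a natural family of problems.

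## 3. An example of harm from a better model

Consider the concept 18-of-35, with all examples equally likely. By symmetry, the simple Bayesian classifier takes an unweighted majority vote, so it makes no errors.

Now allow ten parents per attribute. Choose ten attributes as *hubs*, connect them completely, and make them parents of all the others. This network has maximum likelihood. Indeed, the entropy of $X_i$ given $X_{P_i}$ and $C$ depends only on $|P_i|$ and does not increase with it, and the $i$th attribute in a topological order has at most $\min(i-1,10)$ parents.

When all hubs are true, the concept reduces to 8-of-25, and Equation 1 reduces to the simple Bayesian classifier for that concept. Domingos and Pazzani (1997, Section 6.1) showed that this classifier errs when six or seven attributes are true. Thus the better model has turned a perfect classifier into an imperfect one, by splitting a balanced concept into unbalanced ones. The following sections measure this effect.

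## 4. The loss of a network

Let $w$ be a unit vector with nonzero entries, and let $Z=w\cdot X$. Call $p_j=w_j^2$ the *mass* of attribute $j$. For a set $S$ of attributes, put $p(S)=\sum_{j\in S}p_j$ and $u_S=\sum_{j\in S}w_jX_j$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

DEFINITION 1 *A* numeric linear problem *has equiprobable classes and $X=Zw+X^\perp$, where $X^\perp$ is standard normal on the hyperplane orthogonal to $w$ and is independent of $(Z,C)$. The density of $Z$ is $q(z)$ in class $+$ and $q(-z)$ in class $-$. We require that $q$ be bounded, that $\int e^{\epsilon_0z^2}q(z)\,dz<\infty$ for some $\epsilon_0>0$, that $q(z)\ge q(-z)$ for $z>0$, and that*

$$\delta(z):=\tfrac12|q(z)-q(-z)|\sim\delta_0|z|^\alpha\quad(z\to0)$$

*for some $\delta_0>0$ and $\alpha\in\{0,1\}$.*

The optimal classifier is $\operatorname{sign}Z$. Let $R(G)$ be the zero-one loss of $G$ minus the Bayes rate. If $q$ has mean $m$ (necessarily positive), variance $v$ and third central moment $\kappa$, put

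$$b=1-v,\qquad c=\kappa/(6m).$$

Then $\operatorname{Cov}(X_j,X_l\mid C)=-b\,w_jw_l$ for $j\ne l$.

The main example is the *noise-free concept*, in which $X$ is standard normal and $C=\operatorname{sign}Z$. It has

$$\alpha=0,\qquad\delta_0=\varphi(0),\qquad b=\frac2\pi,\qquad c=\frac{4-\pi}{6\pi}.\tag{2}$$

Logistic class noise gives $\alpha=1$ and $b>0$. Positive dependence through a hidden common cause is also covered. If $X$ is $\pm\Theta w$ plus standard normal noise, with $\Theta$ a bounded positive random variable, then $\alpha=1$ and $b=-\operatorname{Var}\Theta$.

DEFINITION 2 *For a network $G$, let $s_i=p(P_i)$, $f_i=p(F_i)$ and $\eta=\max_if_i$. Let $e_j$ be the mass of the children of $j$. The* degree *of $j$ is $d_j=f_j+e_j$, and $\bar d=\sum_jp_jd_j$. The* imbalance *and the* load *of $G$ are*

$$V=\sum_jp_j(d_j-\bar d)^2,\qquad\tau=\sum_i(f_i^3-s_i^3).$$

*Finally, $\sigma=\sqrt{V+\tau}$.*

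Since $\sum_jp_je_j=\sum_ip_is_i$ and $d_j\le1$, we have

$$\sum_ip_if_i^2\le\tau\le3\sum_ip_if_i^2\le3\eta^2,\qquad V\le\bar d\le2\sum_ip_if_i\le2\min(\eta,\sqrt\tau).\tag{3}$$

In Sections 4 and 5 the density $q$ is fixed. Constants $K$ and the symbols $O$, $o$ and $\asymp$ (equality up to constant factors) are uniform in $a$, $w$ and $G$. In this section, expectations and norms $\|\cdot\|_r$ of functions of $X$ refer to a standard normal $X$. We use Wick products, and the fact that all norms $\|\cdot\|_r$ with $1\le r<\infty$ are equivalent on polynomials of degree at most three, with constants independent of $a$ (Janson, 1997).

Let $L(S)=\log[P(+\mid x_S)/P(-\mid x_S)]$. By Equation 1, $G$ classifies by the sign of the *score*

$$\sum_i\,[L(F_i)-L(P_i)].\tag{4}$$

For a function $\psi(u,s)$, we accordingly write

$$G[\psi]=\sum_i\,[\psi(u_{F_i},f_i)-\psi(u_{P_i},s_i)].$$

Say that $\psi$ has *order $n$* if it is smooth on $\mathbb R\times[0,\frac12]$, it and each of its derivatives are bounded by a polynomial in $|u|$, and its Taylor series at the origin contains only monomials $u^is^j$ with $i+2j\ge n$. Then $|\psi|\le K(|u|+\sqrt s)^n(1+|u|)^K$. Moreover, $\psi_u$ has order $n-1$, while $\psi_s$ and $\psi_{uu}$ have order $n-2$.

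LEMMA 1 *If $p(S)\le\frac12$, then $L(S)=2m\,H(u_S,p(S))$, where*

$$H(u,s)=u+b\,us+c\,(u^3-3us)+\rho(u,s)$$

*and $\rho$ is a function of order 5 that depends only on $q$.*

**Proof:** Let $s=p(S)$. Given $Z=z$, the vector $X_S$ is normal with mean $zw_S$ and covariance $I-w_Sw_S^T$. Its density depends on $z$ through the factor $\exp(yz-tz^2/2)$, where $y=u_S/(1-s)$ and $t=s/(1-s)$. Hence

$$L(S)=\Lambda(y,t)-\Lambda(-y,t),\qquad\Lambda(y,t)=\log\int e^{yz-tz^2/2}q(z)\,dz.$$

For $0\le t\le1$, Jensen's inequality and the tail condition give $|\Lambda|\le K(1+y^2)$. They also show that $e^{\epsilon_0z^2/2}$ has mean at most $e^{K(1+y^2)}$ under the density $e^{yz-tz^2/2-\Lambda}q(z)$. The moments of this density therefore grow polynomially in $|y|$. So do the derivatives of $\Lambda$, which are polynomials in those moments.

Under $q$, the covariance of $Z$ and $Z^2$ is $\kappa+2mv$. The cumulant expansion thus shows that the part of $\Lambda$ that is odd in $y$ is

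$$my+\kappa y^3/6-(\kappa+2mv)\,yt/2$$

plus terms of order 5. Substituting for $y$ and $t$ gives the result. ■

Collecting terms gives $G[u]=Z$ and $G[us]=\sum_jd_jw_jX_j$. Define the *distortion* of $G$ as

$$D=b\sum_j(d_j-\bar d)\,w_jX_j+c\,Q,\qquad Q=G[u^3-3us].\tag{5}$$

For a function $Y$ of $X$, let $Y_z=Y(zw+X^\perp)$, and let $\partial_wY$ be its derivative in the direction $w$.

LEMMA 2 *Let $\psi$ have order $n\ge4$, and let $r\ge2$ and $\eta\le\frac12$. Then both $G[\psi]$ and $\sup_{|z|\le1}|G[\psi]_z|$ have $r$-norm at most $K\eta^{(n-4)/2}\sqrt\tau$, where $K$ depends on $\psi$ and $r$.*

**Proof:** By Taylor's theorem, the $i$th term of $G[\psi]$ is $w_iX_i\,\psi_u(u_{P_i},s_i)$ plus a remainder of $r$-norm at most $Kp_if_i^{n/2-1}$. In a topological order, the leading terms are martingale differences, with $r$-norms at most $Kp_i^{1/2}f_i^{(n-1)/2}$. Martingale differences satisfy $\|\sum_iY_i\|_r^2\le K\sum_i\|Y_i\|_r^2$ (Burkholder, 1973). Therefore

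$$\|G[\psi]\|_r\le K\Big(\sum_ip_if_i^{n-1}\Big)^{1/2}+K\sum_ip_if_i^{n/2-1},$$

and Equation 3 gives the first bound.

For any smooth $Y$, we have $\sup_{|z|\le1}|Y_z|\le\int_{-1}^1(|Y_z|+|(\partial_wY)_z|)\,dz$. Since $\varphi$ is bounded below on $[-1,1]$, this has $r$-norm at most $K(\|Y\|_r+\|\partial_wY\|_r)$. Finally, $\partial_wG[\psi]=G[s\psi_u]$, and $s\psi_u$ has order $n+1$. ■

LEMMA 3 $\|D\|_2^2=b^2V+6c^2\tau$, *and* $\|\partial_wQ\|_2^2\le72\,\eta^{1/5}\sigma^2$.

**Proof:** Let $M(j,l,t)$ count the attributes $i$ with $i\in\{j,l,t\}\subseteq F_i$. Two such attributes would be parents of each other, so $M$ is 0 or 1. Also $\sum_{j,l,t}p_jp_lp_tM(j,l,t)=\tau$. Since $u_S^3-3u_Sp(S)$ is the Wick cube of $u_S$,

$$Q=\sum_{j,l,t}M(j,l,t)\,w_jw_lw_t\,{:}X_jX_lX_t{:}\,.$$

Thus $Q$ is orthogonal to linear functions and $\|Q\|_2^2=6\tau$. This proves the first claim.

Put $M_{jl}=\sum_tp_tM(j,l,t)\le1$. Differentiating gives $\|\partial_wQ\|_2^2=18\sum_{j,l}p_jp_lM_{jl}^2$. If $M(j,l,t)=1$, then $t$ lies in $F_l$, lies in $F_j$, or is a child of $j$. So $M_{jl}\le\eta+d_j$, and likewise $M_{jl}\le\eta+d_l$.

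Let $\theta=\eta^{1/5}$. If $M_{jl}>\theta+3\eta$, then both $d_j$ and $d_l$ exceed $\bar d+\theta$. By Chebyshev's inequality, attributes with such degrees have total mass at most $V/\theta^2$. Using $V\le2\eta$,

$$\sum_{j,l}p_jp_lM_{jl}^2\le(\theta+3\eta)\tau+V^2/\theta^4\le4\eta^{1/5}\sigma^2.\tag{6}$$

This proves the second claim. ■

THEOREM 1 *In a numeric linear problem, as $\eta\to0$,*

$$R(G)=\frac{\delta_0}{1+\alpha}\,E|D|^{1+\alpha}+o(\sigma^{1+\alpha}),$$

*uniformly over the number of attributes, the weights and the network.*

**Proof:** By Lemma 1, the score divided by $2m$ is $Z+\Delta$, where

$$\Delta=G[H-u]=b\bar dZ+D+G[\rho].$$

Let $B=\sup_{|z|\le1}|(\partial_w\Delta)_z|$. We claim that, for each fixed $r\ge2$,

$$\|\Delta\|_r=O(\sigma),\qquad\|B\|_r=O(\sigma),\qquad\|\Delta_0-D\|_r=o(\sigma).\tag{7}$$

The first bound follows from Equation 3 and Lemmas 2 and 3. The second is Lemma 2 applied to $s(H-u)_u$, which has order 4.

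For the third, the linear part of $D$ does not depend on $Z$, so $\Delta_0-D=c(Q_0-Q)+G[\rho]_0$. The last term has norm $O(\sqrt{\eta\tau})$ by Lemma 2. Given $X^\perp$, the difference $Q-Q_0$ is a cubic in $Z$ that vanishes at zero. On this three-dimensional space of cubics, the norm of the derivative is itself a norm. Hence $\|Q-Q_0\|_2\le K\|\partial_wQ\|_2=o(\sigma)$, and equivalence of norms gives the claim.

Now $R(G)$ is the expectation over $X^\perp$ of $\int\delta(z)\,dz$, the integral being taken over those $z$ for which the classifier disagrees with $\operatorname{sign}z$.

Consider first $|z|>1$, where disagreement requires $|\Delta_z|\ge1$. For any $z_1>1$, splitting the integral at $|z|=z_1$ bounds this contribution by

$$Ke^{z_1^2/2}P(|\Delta|\ge1)+Ke^{-\epsilon_0z_1^2}.$$

Take $z_1^2=(3/\epsilon_0)\log(1/\sigma)$. By Equation 7, $P(|\Delta|\ge1)=O(\sigma^r)$ for every $r$, so the contribution is $O(\sigma^3)$.

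Consider next $|z|\le1$. By Equation 7, both $B$ and $|\Delta_0|$ are at most $\sqrt\sigma$ outside an event of probability $O(\sigma^3)$. When they are, $z+\Delta_z$ has slope $1+O(\sqrt\sigma)$ on $[-1,1]$. It then has a single root there, of absolute value $(1+o(1))|\Delta_0|$, and disagreement occurs exactly between 0 and that root. The integral of $\delta$ over this interval is $(1+o(1))\,\delta_0|\Delta_0|^{1+\alpha}/(1+\alpha)$.

The exceptional event contributes $O(\sigma^3)$ to $R(G)$ and, by the Cauchy–Schwarz inequality, $o(\sigma^{1+\alpha})$ to $E|\Delta_0|^{1+\alpha}$. Equation 7 lets us replace $\Delta_0$ by $D$. ■

COROLLARY 1 *Suppose $b\ne0$ and $c\ne0$. There is an $\eta_0>0$ such that every network with $\eta\le\eta_0$ satisfies*

$$R(G)\asymp(V+\tau)^{(1+\alpha)/2}\qquad\text{and}\qquad R(G)\ge\frac1K\bigg[R(G_0)+\Big(\sum_{\text{arcs }j\to i}p_jp_i\Big)^{1+\alpha}\bigg].$$

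**Proof:** The first relation follows from Theorem 1, Lemma 3 and equivalence of norms. For $G_0$ we have $V\le\tau=\sum_jp_j^3$. For any $G$,

$$\tau=\sum_ip_i^3+3\sum_ip_is_if_i\ge\sum_ip_i^3+3\Big(\sum_ip_is_i\Big)^2.$$

The last sum is the sum over arcs. ■

For any $b$ and $c$, Theorem 1 gives $R(G_0)=O(\max_jp_j^{1+\alpha})$. The simple classifier is therefore nearly optimal whenever no weight dominates. Its probability estimates may still be far off: for the noise-free concept its log odds approach $2mZ$, although the true class probabilities are 0 and 1.

Some restriction on $\eta$ is necessary in Corollary 1. The complete network is optimal. For the noise-free concept, so is a pair of cliques of mass $\frac12$ each, because both then contribute the same odd increasing function of $u_S$ to the score.

## 5. Which network does the search for dependences select?

The *likelihood* of a network is the expected logarithm of Equation 1 under the problem's distribution. Up to a constant, it equals $\sum_iI(X_i;X_{P_i}\mid C)$, the total conditional mutual information that the network captures.

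Let $\mathcal G_k$ be the set of networks with at most $k$ parents per attribute. Call the $k$ heaviest attributes *hubs*, and let $\mu$ be their total mass. Let $G_k$ be the network in which the hubs are completely connected and are the parents of every other attribute.

### 5.1. Maximum likelihood

For $p(S)<1$, the density of $X_S$ given the class, relative to the standard normal, is a smooth positive function of $u_S$, and this function depends on $S$ only through $p(S)$. The Kullback–Leibler divergence of $X_S$ given the class from the standard normal is therefore a function $J(p(S))$. It is finite and the same for both classes. Up to a constant, the likelihood of $G$ is

$$\sum_i\,[J(s_i+p_i)-J(s_i)].$$

LEMMA 4 *If $b\ne0$, $s\ge0$, $x,y>0$ and $s+x+y<1$, then*

$$J(s+x+y)-J(s+y)>J(s+x)-J(s).$$

**Proof:** Take a problem with the same $q$ that has attributes $j,l$ of masses $x,y$ and a disjoint set $S$ of mass $s$. The difference between the two sides is $I(X_j;X_l\mid X_S,C)\ge0$. If it were zero, the logarithm of the relative density of $X_{S\cup\{j,l\}}$ would have zero mixed derivative in $x_j$ and $x_l$. Being a function of $u_{S\cup\{j,l\}}$, it would then be affine. This would make $X_j$ and $X_l$ independent given the class, although their covariance is $-bw_jw_l\ne0$. ■

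THEOREM 2 *In a numeric linear problem with $b\ne0$ and distinct masses, let $1\le k\le a-2$. Then every network of maximum likelihood in $\mathcal G_k$ defines the same distribution, and hence the same classifier, as $G_k$.*

**Proof:** Fix a topological order of a maximizer. By Lemma 4, the unique best network for a given order assigns to each attribute its $k$ heaviest predecessors, or all of them if there are fewer than $k$.

Suppose an attribute of mass $x$ immediately precedes one of mass $y>x$. Among the attributes before both, let $s$ be the total mass of the $k$ heaviest and $t$ the mass of the $k$th heaviest. If there are fewer than $k$, let $s$ be their total mass and let $t=0$. Exchange the two attributes and choose the best parents again. No other attribute changes its parents, and there are four cases.

- If $y<t$, the network does not change.
- If $x<t<y$, the heavier attribute keeps its parents and the lighter one gains parent mass. The likelihood strictly increases.
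- If $0<t<x$, the likelihood changes by $[J(s+y)-J(s+y-t)]-[J(s+x)-J(s+x-t)]$. This is positive by Lemma 4.
- If $t=0$, then in either order the two factors multiply to the joint density of the pair given the class and all earlier attributes. The distribution does not change.

A maximizer admits only the first and last cases. We can therefore sort the attributes by decreasing mass without changing the distribution, and the sorted order gives $G_k$. ■

In particular, $G_1$ is the tree-augmented classifier of Friedman et al. (1997). The next theorem compares $G_k$ with all its competitors.

THEOREM 3 *Under the conditions of Theorem 2, as $\mu\to0$,*

$$R(G_k)\ \sim\ \max_{G\in\mathcal G_k}R(G)\ \sim\ K_q\,\mu^{(1+\alpha)/2},\qquad K_q=\frac{\delta_0\,E|b\xi|^{1+\alpha}}{1+\alpha},$$

*where $\xi$ is standard normal. For the noise-free concept, the common value is $(2/\pi^2)\sqrt\mu$.*

**Proof:** Every $G\in\mathcal G_k$ has $s_i\le\mu$ and $\eta\le2\mu$. By Equation 3, $\tau=O(\mu^2)$ and $\sigma^2=O(\mu)$. The term $cQ$ in Equation 5 thus has norm $O(\mu)$, and the other term is normal with variance $b^2V$. Theorem 1 gives, uniformly over $\mathcal G_k$,

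$$R(G)=K_qV^{(1+\alpha)/2}+o(\mu^{(1+\alpha)/2}).$$

Now

$$\sum_jp_je_j^2\le\sum_jp_je_j=\sum_ip_is_i\le\mu,\tag{8}$$

so $\sqrt V\le\sqrt\mu+2\mu$. In $G_k$ every hub has degree 1 and $\bar d\le4\mu$, so $V\ge\mu(1-4\mu)^2$ for small $\mu$. ■

Thus the network of maximum likelihood attains the largest possible loss, including the leading constant. Already for $k=1$, its excess loss is at least a constant times the *square root* of the simple classifier's. Allowing a fixed fraction of the attributes as parents does not cure the problem.

THEOREM 4 *Consider noise-free concepts with distinct masses, such that $\max_jp_j\to0$ and $\mu\to\mu_0\in(0,1)$. Then $R(G_0)\to0$, while*

$$R(G_k)\to E\,|\Phi(\zeta(Y))-\Phi(Y)|>0.$$

*Here $Y$ is normal with mean 0 and variance $\mu_0/(1-\mu_0)$, and*

$$\zeta=\frac1\lambda\log\frac{\Phi}{1-\Phi}+\Big(\Phi-\frac12\Big)\lambda,\qquad\lambda=\frac{\varphi}{\Phi(1-\Phi)}.$$

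**Proof:** The claim about $G_0$ follows from Theorem 1. For the noise-free concept, $L(S)=\ell(u_S,p(S))$, where $\ell(u,s)$ is the log odds of $\Phi(u/\sqrt{1-s})$. Let $u$ be the weighted sum of the hubs. The score of $G_k$ is

$$\ell(u,\mu)+\sum_{j\text{ not a hub}}[\ell(u+w_jX_j,\mu+p_j)-\ell(u,\mu)].$$

Over the non-hubs, $\sum p_j(X_j^2-1)\to0$ and $\sum|w_jX_j|^3\to0$ in probability. By Taylor's theorem, the score therefore equals

$$\ell+(Z-u)\,\ell_u+(1-\mu)(\ell_s+\tfrac12\ell_{uu}),$$

evaluated at $(u,\mu)$, plus a term that tends to zero in probability.

Put $Y=u/\sqrt{1-\mu}$ and $\xi=(Z-u)/\sqrt{1-\mu}$, so that $\xi$ is standard normal and independent of $Y$. The operator $\partial_s+\frac12\partial_u^2$ annihilates $\Phi(u/\sqrt{1-s})$. The chain rule then reduces the last display to $\lambda(Y)\,(\xi+\zeta(Y))$. The true class is the sign of $\xi+Y$, which gives the limit. It is positive because $\zeta'(0)=1+2/\pi\ne1$. ■

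For example, with nearly equal masses, the error of the most likely network stays bounded away from zero even if each attribute may have 99% of the others as parents.

### 5.2. Joining attributes

Domingos and Pazzani (1997, Section 8) tested the rule that repeatedly joins the two attributes, original or already joined, that are most dependent given the class. We measure this dependence by conditional mutual information.

COROLLARY 2 *Suppose $b\ne0$, $c\ne0$, and the $k+1$ heaviest attributes have total mass at most $\eta_0$. If $k$ joins produce groups $S_1,S_2,\dots$, then*

$$R\asymp\Big(\sum_np(S_n)^3\Big)^{(1+\alpha)/2}.$$

*Always joining the most dependent pair maximizes the right-hand side over all sequences of $k$ joins.*

**Proof:** Joined groups are cliques, so $\tau=\sum_np(S_n)^3$. The degree of an attribute is the mass of its group, so $V\le\tau$. Corollary 1 gives the first claim.

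Groups of masses $x$ and $y$ have dependence $J(x+y)-J(x)-J(y)$, which increases strictly in each argument by Lemma 4. The rule therefore gathers the $k+1$ heaviest attributes into one group. After any $k$ joins, any $n$ groups contain at most $k+n$ attributes. The group masses produced by the rule thus majorize all the alternatives, and $x^3$ is convex for $x\ge0$. ■

Corollary 1 leaves room for gains by a constant factor, and these can come from the *weakest* dependences. Take the noise-free concept, with half the mass in attributes of mass $p$ and half in attributes of mass $2p$, and let $p\to0$. For each network in Table 1, $D$ is a sum of small independent terms. Theorem 1 and the central limit theorem give $R\sim\pi^{-1}(b^2V+6c^2\tau)^{1/2}$. The resulting pattern is the one seen in the experiment described in Section 1.

*Table 1.* Limiting effect of joining attributes in pairs.

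| Attributes joined | $V/p^2$ | $\tau/p^2$ | Loss relative to $G_0$ |
|---|---|---|---|
| None | 1/4 | 5/2 | 1 |
| Light ones (least dependent) | 0 | 4 | 0.61 |
| Heavy ones (most dependent) | 9/4 | 17/2 | 2.77 |

## 6. Does the same happen with Boolean attributes?

Now let $X$ be uniform on $\{-1,1\}^a$ and $C=\operatorname{sign}Z$, so that Equation 1 uses the frequencies in the whole truth table. The direction $w=g/|g|$ is uniformly random, with $g$ standard normal. The constants $b$ and $c$ are those of Equation 2. Limits are taken as $a\to\infty$, and norms refer to the uniform distribution of $X$.

For a fixed integer $n\ge2$, divide the indices in advance into $n$ *blocks*, and each block into four *quarters*, as evenly as possible. Let $\Psi_T$ be the distribution function of $u_T+a^{-4}\xi$, where $\xi$ is an independent standard normal.

LEMMA 5 *The following hold on sets of weights whose probability tends to 1.*

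*(i) $\max_jp_j\sim2(\log a)/a$, $\sum_jp_j^2\sim3/a$ and $\sum_jp_j^3\sim15/a^2$. Each quarter has mass $1/(4n)+o(1)$. For each fixed $y$, the mass of the attributes with $p_j\ge y/a$ has a positive limit.*

*(ii) The $\lfloor a^{1/6}\rfloor+1$ largest masses differ pairwise by at least $a^{-7/5}/2$.*

*(iii) Let $T$ be a quarter, a block, or a set omitting at most $a^{1/6}+1$ attributes. Each fixed derivative of $\Psi_T$ of positive order is uniformly within $o(1)$ of the same derivative of $\Phi(\cdot/\sqrt{p(T)})$. The distribution function of $u_T$ is uniformly within $O(a^{-3})$ of $\Psi_T$.*

**Proof:** Part (i) follows from the law of large numbers and $\max_jg_j^2\sim2\log a$.

For (ii), choose $y$ with $P(g_1^2>y)=2a^{-5/6}$. With probability tending to 1, at least $a^{1/6}+1$ of the $g_j^2$ exceed $y$. Above $y$ their density is $O(a^{-5/6})$. The expected number of pairs above $y$ and within $a^{-2/5}$ of each other is thus $O(a^{2-5/3-2/5})=o(1)$. Finally, $|g|^2\le2a$ with probability tending to 1.

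For (iii), note that $E\sin^2(\theta g_1)=(1-e^{-2\theta^2})/2\ge1/(2\log^2a)$ when $\theta\ge1/\log a$ and $a$ is large. Apply Hoeffding's inequality on a grid of spacing $a^{-2}$, and use $\sum_j|g_j|\le a\log a$ between grid points. With probability tending to 1, every quarter then has $\sum_j\sin^2(\theta g_j)\ge2\sqrt a$ for all $\theta\in[1/\log a,\,a^5]$.

Each $T$ contains all but at most $a^{1/6}+1$ members of some quarter. Hence the characteristic function $\prod_{j\in T}\cos(tw_j)$ has modulus at most $e^{-\sqrt a/2}$ for $1/\max_j|w_j|\le|t|\le a^5$. For smaller $|t|$, it lies between 0 and $e^{-p(T)t^2/2}$, and its difference from the latter tends to zero on compact sets. For $|t|>a^5$, the smoothing contributes the factor $e^{-a^{-8}t^2/2}$. Fourier inversion gives the statement about derivatives. The last statement follows because $\Psi_T'$ is bounded and $P(|\xi|>a)=O(a^{-3})$. ■

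By a diagonal argument, one sequence of sets serves for every fixed $n$. From now on the weights lie in these sets.

LEMMA 6 *There are numbers $A\to\varphi(0)$ and $A'\to-\varphi(0)/6$, depending only on $w$, such that for $|S|\le a^{1/6}+1$, with $u=u_S$ and $s=p(S)$,*

$$P(+\mid x_S)=\tfrac12+Au+A'(u^3-3us)+O\big((|u|+\sqrt s)^5+a^{-3}\big).$$

**Proof:** Let $\Psi=\Psi_T$ for the complement $T$ of $S$, and let $\Psi_*$ correspond to the set of all attributes. By symmetry and Lemma 5,

$$P(+\mid x_S)=\Psi(u)+O(a^{-3})=\tfrac12+\Psi'(0)u+\Psi'''(0)u^3/6+O(|u|^5+a^{-3}).$$

Put $A=\Psi_*'(0)$ and $A'=\Psi_*'''(0)/6$. Since $\Psi_*(y)=E\,\Psi(y+u_S)$ and $Eu_S^4\le3s^2$, we have $A=\Psi'(0)+s\Psi'''(0)/2+O(s^2)$ and $6A'=\Psi'''(0)+O(s)$. Substitution gives the result. ■

For a function $Y$ on the cube, let $\partial_jY$ be half the difference between its values at $X_j=1$ and $X_j=-1$, and let $\partial_w=\sum_jw_j\partial_j$. If $Y$ has degree at most three, then

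$$\|\partial_wY\|_2^2\le\sum_j\|\partial_jY\|_2^2\le3\|Y\|_2^2.\tag{9}$$

LEMMA 7 *Let $D$ be a multilinear polynomial of degree at most three. Suppose that $\nu=\|D\|_2\to0$, that $a\nu$ is bounded away from zero, and that $\|\partial_wD\|_2=o(\nu)$. If a score is within $o(\nu)$ of $Z+D$ outside an event of probability $o(\nu)$, then its zero-one loss is $\varphi(0)E|D|+o(\nu)$.*

**Proof:** Fix $n$. In this proof $K$ does not depend on $n$. Each monomial meets at most three blocks. Hence for some block $B$, the monomials meeting $B$ have a sum $D''$ with $\|D''\|_2^2\le3\nu^2/n$. Let $D'=D-D''$. Each monomial also misses a quarter of $B$, so $D''=D_1+\dots+D_4$, where $D_t$ does not involve the $t$th quarter and $\|D_t\|_2\le\|D''\|_2$.

Let $\varphi_v$ be the centered normal density of variance $v$. Let $T$ be $B$ or one of its quarters, with limiting mass $v$. Let $I$ be an interval whose endpoints do not involve $X_T$ and have 2-norm $O(\nu)$. Conditioning on the attributes outside $T$ and using Lemma 5(iii) gives

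$$P(Z\in I)=E\big[\,|I|\,\varphi_v(Z-u_T)\big]+o(\nu).\tag{10}$$

By the central limit theorem, $\|\varphi_v(Z-u_T)\|_2\le Kn^{1/4}$ for large $a$.

Outside the exceptional event, the score and $Z+D'$ can differ in sign only if $|Z+D'|\le4|D_t|+o(\nu)$ for some $t$. By Equation 10 and the Cauchy–Schwarz inequality, this has probability at most $Kn^{-1/4}\nu+o(\nu)$. Again by Equation 10, the signs of $Z+D'$ and $Z$ differ with probability

$$E\big[\,|D'|\,\varphi_{1/n}(W)\big]+o(\nu),\qquad W=Z-u_B.$$

We separate the two factors by Stein's method. Now let $v=1-1/n$. The even function $\chi=\varphi_{1/n}-\varphi(0)$ has mean zero under $\varphi_v$. The function

$$h(z)=\frac1{v\varphi_v(z)}\int_{-\infty}^z\chi\,\varphi_v$$

is odd and solves $vh'-zh=\chi$. Bounding the two terms of $\chi$ separately for $z\le0$ gives $|h|\le2$. Since $\chi$ is Lipschitz, $h'$ and $h''$ are bounded by constants depending on $n$ (Chen, Goldstein, & Shao, 2011, Lemma 2.4).

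Let $\omega(y)=(y^2+\nu^2/n)^{1/2}$. Then $|\omega'|\le1$, $|\omega''|\le\sqrt n/\nu$, and $0\le\omega(y)-|y|\le\nu/\sqrt n$. For $j\notin B$, Taylor's theorem gives

$$\partial_j[\omega(D')h(W)]=\omega'(D')h(W)\,\partial_jD'+w_j\,\omega(D')h'(W)+O\Big(\frac{(\partial_jD')^2}{\nu}+|w_j\partial_jD'|+p_j\,\omega(D')\Big),$$

with a constant depending on $n$. Multiply by $w_j$, sum over $j\notin B$, and use $E[X_jY]=E[\partial_jY]$. By Equation 9, the remainders total $O(\nu\max_j|w_j|)=o(\nu)$. Therefore

$$\big|E[\omega(D')\chi(W)]\big|\le2\|\partial_wD'\|_2+o(\nu)\le6\nu/\sqrt n+o(\nu),$$

where the last step applies Equation 9 to $D''$.

Since $E|\chi(W)|\le1$ for large $a$, replacing $\omega(D')$ by $|D'|$ costs at most $\nu/\sqrt n$. Replacing $E|D'|$ by $E|D|$ costs at most $\|D''\|_2$. The loss is thus within $Kn^{-1/4}\nu+o(\nu)$ of $\varphi(0)E|D|$, and $n$ is arbitrary. ■

THEOREM 5 *For uniform Boolean attributes and $C=\operatorname{sign}(w\cdot X)$, with probability tending to 1 over a uniformly random unit vector $w$, the following hold uniformly for $1\le k\le a^{1/6}$.*

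*(i) The simple Bayesian classifier has*

$$R(G_0)\sim\frac{\sqrt6\,(2+\pi)}{3\pi^2\,a}.$$

*(ii) Every $G\in\mathcal G_k$ has $R(G)\asymp\sqrt{V+\tau}$, and*

$$R(G_0)/K\le R(G)\le(1+o(1))\sqrt{2\mu/\pi^3}.$$

*(iii) Every network of maximum likelihood in $\mathcal G_k$ has $R(G)\ge(1-o(1))\sqrt{\mu/\pi^3}$. For $k=1$ it asymptotically attains the upper bound in (ii), so that*

$$R(G)\sim2\pi^{-3/2}\sqrt{(\log a)/a}.$$

**Proof:** We first expand the score. The log odds of $\frac12+y$ are $4y+\frac{16}3y^3+O(|y|^5)$ for $|y|\le\frac14$. Lemma 6 thus gives, for small $u$,

$$L(S)/(4A)=u+b'us+c'(u^3-3us)+O\big((|u|+\sqrt s)^5+a^{-3}\big),$$

where $b'=4A^2\to b$ and $c'=A'/A+4A^2/3\to c$.

By Hoeffding's inequality, outside an event of probability $O(a^{-2})$, all $2a$ sets in Equation 4 satisfy $|u_S|\le\sqrt{p(S)}\log a$. Since $\eta\le2\mu=O(a^{-5/6}\log a)$, the remainders then total $O(a\eta^{5/2}\log^5a+a^{-2})=o(1/a)$.

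On the cube, $G[u^3-3us]=Q'-2\sum_jp_jw_jX_j$, where $Q'$ is the sum of $M(j,l,t)\,w_jw_lw_tX_jX_lX_t$ over ordered triples of distinct indices. Put $\beta_j=b'd_j-2c'p_j$ and $\bar\beta=\sum_jp_j\beta_j=O(\mu)$. Outside the exceptional event, the score divided by $4A$ is

$$(1+\bar\beta)Z+D+o(1/a),\qquad D=\sum_j(\beta_j-\bar\beta)w_jX_j+c'Q'.$$

With $\nu=\|D\|_2$, we have

$$\nu^2=\sum_jp_j(\beta_j-\bar\beta)^2+18c'^2\Big(\sum_ip_is_i^2-\sum_jp_j^2e_j\Big),\tag{11}$$

where the second term is $c'^2\|Q'\|_2^2$ and lies between 0 and $6c'^2\tau$.

We next show that $\nu\asymp\sigma$. Since $\tau\ge\sum_jp_j^3\asymp a^{-2}$, Equation 11 gives $\nu\le K\sigma$. It also gives $\sqrt V\le K(\nu+1/a)$. By the Cauchy–Schwarz inequality and Equation 3,

$$\sum_jp_j^2e_j\le\Big(\sum_jp_j^3\Big)^{1/2}(V+\bar d^2)^{1/2}\le K\sigma/a.$$

Hence $\tau\le6\sum_ip_i(s_i^2+p_i^2)\le K(\nu^2+\sigma/a+a^{-2})$. Together these bounds yield $\sigma\le K(\nu+1/a)$.

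If $\nu\le1/a$, it follows that $\bar\beta\le b'\bar d\le K_1/a$ for an absolute constant $K_1$. But $\beta_j\ge(b'-2c')p_j\ge p_j/2$ for large $a$, because

$$b-2c=\frac{2+\pi}{3\pi}>\frac12.$$

The attributes with $p_j\ge2(K_1+1)/a$ then have $\beta_j-\bar\beta\ge1/a$, and their mass is bounded below by Lemma 5(i). So in every case $\nu\ge1/(Ka)$, and therefore $\nu\asymp\sigma$.

The operator $\partial_w$ annihilates the linear part of $D$. Also $\|\partial_wQ'\|_2^2\le18\sum_{j,l}p_jp_lM_{jl}^2=o(\sigma^2)$, by Equation 6. Lemma 7, applied to $D/(1+\bar\beta)$, now gives

$$R(G)=\varphi(0)E|D|+o(\sigma).\tag{12}$$

For $G_0$, we have $D=(b'-2c')\sum_j(p_j-\sum_lp_l^2)\,w_jX_j$. Its variance is asymptotic to $6(b-2c)^2/a^2$, and each coefficient is $o(1/a)$. The central limit theorem gives $E|D|\sim\sqrt{2/\pi}\,\nu$, which proves (i).

Norms of polynomials of degree at most three are also equivalent on the cube (O'Donnell, 2014, Chapter 9). Hence $R(G)\asymp\sigma\ge1/(Ka)$. Moreover, $f_j$, $p_j$, $\bar\beta$ and $\sqrt\tau$ are all $O(\mu)$, so

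$$\Big\|D-b'\sum_je_jw_jX_j\Big\|_2=O(\mu).\tag{13}$$

By Equation 8, $E|D|\le(b+o(1))\sqrt\mu$. Since $\varphi(0)b=\sqrt{2/\pi^3}$ and $\sigma=O(\sqrt\mu)$, this proves (ii).

For (iii), the likelihood is a constant plus $\sum_i[I(X_{F_i};C)-I(X_{P_i};C)]$. With $y=P(+\mid X_S)-\frac12$, expanding the binary entropy gives

$$I(X_S;C)=E\big[2y^2+\tfrac43y^4+O(y^6)\big].$$

Insert Lemma 6 and use $Eu_S^4=3p(S)^2-2\sum_{j\in S}p_j^2$. For $|S|\le k+1$, the result is $4A^4p(S)^2+O(\mu^3)$ plus an additive function of $S$. The likelihood is therefore

$$\text{constant}+8A^4\sum_ip_is_i+O(a\mu^3).$$

The network $G_k$ has $\sum_ip_is_i\ge\mu(1-\mu)$. Thus any maximizer satisfies

$$\sum_ip_i(\mu-s_i)\le\mu^2+O(a\mu^3)=O(a^{-3/2}\log^3a).$$

Every term on the left is nonnegative. If $P_i$ is not exactly the set of hubs, Lemma 5(ii) gives $\mu-s_i\ge a^{-7/5}/2$. Such attributes consequently have total mass $o(1)$.

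It follows that $e_j=1-o(1)$ uniformly over the hubs. By Equation 8, the other attributes contribute $o(\mu)$ to $\sum_jp_je_j^2$. Equations 12 and 13 now give

$$R(G)=\sqrt{2/\pi^3}\;E\Big|\sum_{\text{hubs }j}w_jX_j\Big|+o(\sqrt\mu).$$

The expectation is at least $\sqrt{\mu/2}$ by the sharp Khinchin inequality (Szarek, 1976). For $k=1$ it equals $\sqrt\mu$, and $\mu\sim2(\log a)/a$. ■

## 7. Conclusions and future work

For the balanced linear problems studied here, the zero-one loss of a network with small families is determined, up to constants, by its imbalance and its load, provided $b$ and $c$ are nonzero. The simple Bayesian classifier is then within a constant factor of the best such network. With distinct masses and hubs of small total mass, the network that captures the most dependence is asymptotically the worst one with the same bound on parents. In the Boolean setting of Theorem 5, it is within a factor $\sqrt2$ of the worst. None of this is due to overfitting, since all probabilities were exact.

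These results do not say that modeling dependences is harmful in general. They concern dependence that acts along the same direction as the class signal. Other kinds, such as a duplicated attribute, can be repaired by a single arc. The results also assume symmetric classes. For unbalanced concepts the simple classifier can misplace its threshold, and arcs may then help.

Three extensions remain open. One is the unbalanced case, with the threshold tuned separately. Another is a classification of the networks with large families that are nearly optimal. The third is to combine the present formulas with estimation error, in order to find the sample size at which the effects described here become dominant.
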